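# SPARQL under Full-Web Semantics: A Short Proof of the Computability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under full-Web semantics, a SPARQL query ranges over all documents of a possibly infinite Web, which a machine can inspect only by looking up one URI at a time. For the core fragment of SPARQL (AND, UNION, OPT, FILTER), a theorem of Hartig states that a satisfiable query is never finitely computable, and that it is eventually computable exactly if it is monotonic.

We give a short proof of this theorem. Both negative claims follow from one observation: documents can be moved to URIs that a machine has not yet tried. The positive claim follows from one application of the compactness theorem of first-order logic. This step replaces a structural induction in the original proof, whose hypothesis can fail in the presence of OPT.

## 1 Introduction

Linked Data is spread over Web documents that are retrieved by dereferencing URIs. No catalog lists these documents, and there may be infinitely many of them. A system that queries such data must therefore report each answer after seeing only a finite part of its input.

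Hartig [6] formalizes this setting and determines which SPARQL queries can be answered in it. His first main result [6, Theorem 1] concerns *full-Web semantics*, under which a query is evaluated over the union of all documents. For a satisfiable query in core SPARQL, no machine produces the result and halts on every Web. A machine that may run forever can list the result on every Web if and only if the query is monotonic.

**Contributions** We prove this theorem in full, including OPT, FILTER, blank nodes, and infinite Webs. We take only definitions and the evaluation algorithm from [6]. The only external result we use is the compactness theorem for countable first-order languages.

The original proof [6, Appendices C.5–C.7] consists of two separate impossibility arguments and an analysis of the algorithm by four auxiliary lemmas. Ours differs as follows:

- One construction of a few lines gives both impossibility results. It exhibits a Web on which a given machine errs, where the original argues informally that a machine has to see every document.
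- The correctness of the algorithm reduces to one statement about increasing sequences of RDF graphs. No tape invariants are needed, and monotonicity is applied only to the query as a whole.
- The shorter argument also closes a gap. The original completeness proof applies an induction hypothesis to subexpressions for which it can be false (Example 1).

**Related Work** The computation model of [6] adapts those of Abiteboul and Vianu [1] and of Mendelzon and Milo [10]. Hartig and Freytag [8] prove eventual computability for conjunctive queries under reachability-based semantics. There, each solution visibly depends on finitely many triples. Hartig's dissertation [7] treats Linked Data queries at book length. We have not consulted its proofs, and our comparisons refer to [6].

Our tools are standard. The relocation argument is an instance of the principle that a finite oracle computation depends on finitely many oracle answers. The compactness argument is the method of diagrams, as used to prove the Łoś–Tarski preservation theorem (see [9]). That SPARQL can be expressed in first-order logic is well known from work such as that of Angles and Gutierrez [2].

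Closest in method are Arenas and Ugarte [3,4]. They translate SPARQL into first-order logic and use interpolation to study weakly monotone patterns over possibly infinite graphs. Our Lemma 3 is a version of that known translation. We need neither interpolation nor a translation back into SPARQL.

**Structure of the paper** Sections 2 and 3 fix the definitions. Section 4 states the theorem and the two lemmas behind it, and Section 5 concludes. Appendix A gives the semantics of SPARQL, and Appendix B contains the complete proofs.

## 2 Preliminaries

Let $\mathcal U$ (URIs), $\mathcal B$ (blank nodes), $\mathcal L$ (literals), and $\mathcal V$ (variables) be countably infinite and pairwise disjoint. The elements of $\mathcal N=\mathcal U\cup\mathcal B\cup\mathcal L$ are *terms*. An *RDF triple* is an element of $(\mathcal U\cup\mathcal B)\times\mathcal U\times\mathcal N$, and a *graph* is a finite or infinite set of RDF triples. A *valuation* is a partial mapping from $\mathcal V$ to $\mathcal N$.

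As in [6], *SPARQL expressions* are built from triple patterns by AND, UNION, OPT, and FILTER, with the set semantics of Pérez et al. [11] (see Appendix A). Evaluating $P$ over a graph $G$ gives a set $[\![P]\!]_G$ of valuations, called *solutions*. We write $\mathrm{vars}(P)$ for the set of variables of $P$, and $\mathrm{const}(P)$ for the finite set of its URIs and literals, including those in filters.

**Fact 1.** *Let $P$ be a SPARQL expression and $G$ a graph.*

1. *If $G$ is empty, so is $[\![P]\!]_G$. If $G$ is finite, then $[\![P]\!]_G$ is finite and computable from $G$.*
2. *Let $\rho:\mathcal N\to\mathcal N$ be injective and fix each element of $\mathrm{const}(P)$. If the termwise image $\rho[G]$ is a graph, then $[\![P]\!]_{\rho[G]}=\{\rho\circ\mu \mid \mu\in[\![P]\!]_G\}$.*

Both parts can be read off the definition. For the second, note that evaluation only tests terms for equality with each other and with elements of $\mathrm{const}(P)$.

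## 3 Modeling a Web of Linked Data

This section recalls the two models of [6].

### 3.1 Data Model

**Definition 1.** A **Web of Linked Data**, or **Web**, is a tuple $W=(D,\mathit{data},\mathit{adoc})$ such that:

- $D$ is a finite or countably infinite set of documents;
- $\mathit{data}$ assigns a finite graph to each document, and no blank node occurs in two different documents;
- $\mathit{adoc}$ is a partial mapping from $\mathcal U$ onto $D$.

We put $\mathrm{AllData}(W)=\bigcup_{d\in D}\mathit{data}(d)$. (In [6], the blank node condition is printed as an inequality of sets, and AllData is printed without the union. Disjointness and union are the readings used in the examples and proofs there.)

Each $D'\subseteq D$ determines an **induced subweb** of $W$, obtained by restricting $\mathit{data}$ to $D'$ and $\mathit{adoc}$ to $\mathit{adoc}^{-1}(D')$. The choice $D'=\varnothing$ gives the *empty Web*.

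A **Linked Data query** $q$ maps every Web to a set of valuations. It is *satisfiable* if $q(W)\neq\varnothing$ for some $W$. It is *monotonic* if $q(W_1)\subseteq q(W_2)$ whenever $W_1$ is an induced subweb of $W_2$.

### 3.2 Computation Model

An **LD machine** is a deterministic Turing machine with an append-only output tape. Its only access to the input Web is the *lookup*, called the expand procedure in [6]. In a lookup, the machine supplies a URI $u$. It then receives the encoding of $\mathit{data}(\mathit{adoc}(u))$, or learns that $\mathit{adoc}(u)$ is undefined.

As in [6], terms are encoded by finite words, and a machine can enumerate $\mathcal U$. A set of valuations is encoded by listing the bracketed encodings of its members, once each and in any order.

**Definition 2.** A Linked Data query $q$ is **finitely computable** if some LD machine, on every Web $W$, halts with an encoding of $q(W)$ as its output. It is **eventually computable** if some LD machine satisfies two conditions on every Web $W$: its output is at all times a prefix of an encoding of $q(W)$, and each member of $q(W)$ is output after finitely many steps.

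## 4 Full-Web Semantics

**Definition 3.** The **SPARQL$_{\mathsf{LD}}$ query** of an expression $P$ is the Linked Data query given by $\mathcal Q^P(W)=[\![P]\!]_{\mathrm{AllData}(W)}$.

### 4.1 Monotonicity and Computability

**Theorem 1 (Hartig [6]).** *Let $\mathcal Q^P$ be a satisfiable SPARQL$_{\mathsf{LD}}$ query.*

1. *$\mathcal Q^P$ is not finitely computable.*
2. *If $\mathcal Q^P$ is not monotonic, then it is not eventually computable.*
3. *If $\mathcal Q^P$ is monotonic, then it is eventually computable.*

The result of $\mathcal Q^P$ depends on what the documents contain, and not on the URIs at which they are found. An adversary may therefore place further documents wherever a machine has not yet looked. This yields claims 1 and 2.

**Lemma 1 (Relocation).** *Let $W_1$ be an induced subweb of $W_2$, let $M$ be an LD machine, and let $k\in\mathbb N$. There is a Web $W$ with $\mathrm{AllData}(W)=\mathrm{AllData}(W_2)$ on which the first $k$ steps of $M$ are the same as on $W_1$.*

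For claim 3 we use Hartig's algorithm, which looks up all URIs in turn and evaluates $P$ after each lookup. Monotonicity makes every reported valuation correct. The next lemma ensures that none is missed.

**Lemma 2 (Finite stages).** *Let $\mathcal Q^P$ be monotonic, and let $G_1\subseteq G_2\subseteq\cdots$ be graphs with union $G$. Every $\mu\in[\![P]\!]_G$ belongs to $[\![P]\!]_{G_n}$ for some $n$.*

If $\mu$ were missing at every stage, compactness would give a graph that contains a copy of $G$ and in which the copy of $\mu$ is still missing. That contradicts monotonicity.

### 4.2 Querying an Infinite Web of Linked Data

The following example is not needed for the proof. It explains why we do not obtain Lemma 2 by induction on $P$.

*Example 1.* Take distinct URIs $\mathsf{succ},u_1,u_2,\dots$, put $t_k=(u_k,\mathsf{succ},u_{k+1})$, and let $G=\{t_1,t_2,\dots\}$. Using the familiar encoding of negation by OPT and FILTER, define

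$$
\begin{aligned}
E&=\bigl((?x,\mathsf{succ},?y)\ \mathsf{OPT}\ (?y,\mathsf{succ},?z)\bigr)\ \mathsf{FILTER}\ \neg\mathrm{bound}(?z),\\
P_\infty&=(t_1\ \mathsf{OPT}\ E)\ \mathsf{FILTER}\ \neg\mathrm{bound}(?x).
\end{aligned}
$$

Over $G'\subseteq G$, the solutions of $E$ correspond to those $t_k\in G'$ with $t_{k+1}\notin G'$. The only possible solution of $P_\infty$ is the empty valuation. It is a solution exactly if $t_1\in G'$ and $E$ has no solution, that is, exactly if $G'=G$. So $P_\infty$ has a solution over $G$ that appears at no finite stage.

The expression $(P_\infty\ \mathsf{UNION}\ t_1)$ is equivalent to $t_1$ over every graph, so its query is satisfiable and monotonic. For this expression, the induction that proves [6, Lemma 4] assumes that every solution of the subexpression $P_\infty$ appears at a finite stage, which is false.

Moreover, $P_\infty$ itself behaves monotonically on the subsets of $G$. Monotonicity within the queried data therefore does not suffice for Lemma 2. A proof has to consider other graphs, and compactness supplies one.

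## 5 Conclusions

The classification of satisfiable core SPARQL queries under full-Web semantics rests on two properties. The negative claims hold because results do not depend on where documents are located. The positive claim holds because solutions are first-order definable, so that each solution of a monotonic query is already a solution over finitely many documents. The undecidability results and the reachability-based semantics of [6] are separate matters, which we have not treated.

## Appendix

## A Formal Definition of SPARQL

A *triple pattern* is an element of $(\mathcal V\cup\mathcal U)\times(\mathcal V\cup\mathcal U)\times(\mathcal V\cup\mathcal U\cup\mathcal L)$. A *filter condition* is a Boolean combination of atoms $?x=c$, $?x={?y}$, and $\mathrm{bound}(?x)$, where $c\in\mathcal U\cup\mathcal L$.

Under a valuation $\mu$, an atom that mentions a variable outside $\mathrm{dom}(\mu)$ is false. Otherwise $\mathrm{bound}(?x)$ is true, and equalities have their usual meaning. The connectives are two-valued.

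Two valuations are *compatible*, written $\mu_1\sim\mu_2$, if they agree wherever both are defined. For a triple pattern $tp$, let $\mu[tp]$ be the result of replacing its variables by their values under $\mu$. Expressions and their evaluation are defined by the following clauses, where $R$ is a filter condition:

$$
\begin{aligned}
{}[\![tp]\!]_G&=\{\mu\mid \mathrm{dom}(\mu)=\mathrm{vars}(tp),\ \mu[tp]\in G\},\\
[\![P_1\ \mathsf{UNION}\ P_2]\!]_G&=[\![P_1]\!]_G\cup[\![P_2]\!]_G,\\
[\![P_1\ \mathsf{AND}\ P_2]\!]_G&=\{\mu_1\cup\mu_2\mid \mu_1\in[\![P_1]\!]_G,\ \mu_2\in[\![P_2]\!]_G,\ \mu_1\sim\mu_2\},\\
[\![P_1\ \mathsf{OPT}\ P_2]\!]_G&=[\![P_1\ \mathsf{AND}\ P_2]\!]_G\cup\{\mu\in[\![P_1]\!]_G\mid \mu\not\sim\nu\text{ for all }\nu\in[\![P_2]\!]_G\},\\
[\![P_1\ \mathsf{FILTER}\ R]\!]_G&=\{\mu\in[\![P_1]\!]_G\mid R\text{ is true under }\mu\}.
\end{aligned}
$$

Every $\mu\in[\![P]\!]_G$ has its domain within $\mathrm{vars}(P)$ and its values among the terms of $G$.

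## B Proofs

### B.1 Proof of Theorem 1

**Claim 1.** Suppose $M$ finitely computes $\mathcal Q^P$. Choose $W_2$ with $\mathcal Q^P(W_2)\ne\varnothing$, and let $W_1$ be the empty Web. By Fact 1(1), $M$ halts on $W_1$ with empty output, say after $k$ steps. It does the same on the Web $W$ of Lemma 1, although $\mathcal Q^P(W)=\mathcal Q^P(W_2)\neq\varnothing$. This is a contradiction.

**Claim 2.** Suppose $M$ eventually computes $\mathcal Q^P$. Since $\mathcal Q^P$ is not monotonic, there are a Web $W_2$, an induced subweb $W_1$, and a valuation $\mu\in\mathcal Q^P(W_1)\setminus\mathcal Q^P(W_2)$. On $W_1$, the machine outputs $\mu$, say within $k$ steps. It does the same on the Web $W$ of Lemma 1, although $\mu\notin\mathcal Q^P(W_2)=\mathcal Q^P(W)$. This is a contradiction.

**Claim 3.** Enumerate $\mathcal U$ as $u_1,u_2,\dots$. In round $n$, the machine looks up $u_n$ and forms the finite graph $G_n$ of all triples received so far. It then outputs those members of $[\![P]\!]_{G_n}$ that it has not output before, keeping a record of them on its work tape. By Fact 1(1), every round ends.

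Let $W$ be the input Web. The documents retrieved in the first $n$ rounds induce a subweb whose data is $G_n$. By monotonicity, everything that is output belongs to $\mathcal Q^P(W)$. Since $\mathit{adoc}$ is onto, $\bigcup_nG_n=\mathrm{AllData}(W)$. By Lemma 2, every member of $\mathcal Q^P(W)$ is output in some round. ∎

### B.2 Proof of Lemma 1

Write $W_i=(D_i,\mathit{data}_i,\mathit{adoc}_i)$. Let $F$ be the finite set of URIs that $M$ looks up in its first $k$ steps on $W_1$. On $F$, let $\mathit{adoc}$ agree with $\mathit{adoc}_1$, being undefined where $\mathit{adoc}_1$ is. Outside $F$, let it be any partial mapping from the infinite set $\mathcal U\setminus F$ onto the countable set $D_2$.

Then $W=(D_2,\mathit{data}_2,\mathit{adoc})$ is a Web with the same data as $W_2$. Since $\mathit{data}_2$ extends $\mathit{data}_1$, each lookup of a URI in $F$ has the same answer in $W$ as in $W_1$. Hence the two computations agree for $k$ steps. ∎

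### B.3 Proof of Lemma 2

We use the compactness theorem in its countable form (see [5] or [9, Section 2.1]):

> *Let $\Sigma$ be a set of first-order sentences, with equality, over a countable signature. If every finite subset of $\Sigma$ has a model, then $\Sigma$ has a finite or countably infinite model.*

To apply it, we transcribe the five clauses of Appendix A into formulas with one ternary relation symbol $T$. For a nonempty set $A\subseteq\mathcal N$ and a graph $H\subseteq A^3$, let $(A,H)$ be the structure with universe $A$ in which $T$ denotes $H$ and each element of $A$, used as a constant, denotes itself.

**Lemma 3.** *For every expression $P$ and finite $X\subseteq\mathcal V$, there is a first-order formula $\varphi_{P,X}$, with free variables in $X$ and constants in $\mathrm{const}(P)$, such that*

$$\mu\in[\![P]\!]_H\iff(A,H)\models\varphi_{P,X}[\mu]$$

*for every such structure $(A,H)$ with $\mathrm{const}(P)\subseteq A$ and every total mapping $\mu:X\to A$.*

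**Proof of Lemma 3.** For a triple pattern $tp=(s,p,o)$, take $T(s,p,o)$ if $X=\mathrm{vars}(tp)$, and *false* otherwise. For the operators, take

$$
\begin{aligned}
\varphi_{P_1\,\mathsf{UNION}\,P_2,\,X}&=\varphi_{P_1,X}\lor\varphi_{P_2,X},\\
\varphi_{P_1\,\mathsf{AND}\,P_2,\,X}&=\textstyle\bigvee_{Y\cup Z=X}\,(\varphi_{P_1,Y}\land\varphi_{P_2,Z}),\\
\varphi_{P_1\,\mathsf{OPT}\,P_2,\,X}&=\varphi_{P_1\,\mathsf{AND}\,P_2,\,X}\lor\Bigl(\varphi_{P_1,X}\land\textstyle\bigwedge_{Z\subseteq\mathrm{vars}(P_2)}\neg\,\exists(Z\setminus X)\,\varphi_{P_2,Z}\Bigr),\\
\varphi_{P_1\,\mathsf{FILTER}\,R,\,X}&=\varphi_{P_1,X}\land R_X.
\end{aligned}
$$

Here $R_X$ arises from $R$ by replacing each atom that mentions a variable outside $X$ by *false*, and each remaining atom $\mathrm{bound}(?x)$ by *true*. The prefix $\exists(Z\setminus X)$ quantifies all variables in $Z\setminus X$. Thus $\exists(Z\setminus X)\,\varphi_{P_2,Z}$ says that $P_2$ has a solution with domain $Z$ that is compatible with $\mu$. Each formula now restates the corresponding clause of Appendix A. ∎

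We turn to Lemma 2. Suppose that $\mu\in[\![P]\!]_G$, but $\mu\notin[\![P]\!]_{G_n}$ for all $n$. Use all terms as constants, and let $\psi$ be the sentence obtained from $\varphi_{P,\mathrm{dom}(\mu)}$ by substituting $\mu(?x)$ for the free occurrences of each variable $?x$. Let $\Sigma$ consist of:

- (a) $a\neq b$, for all distinct terms $a,b$;
- (b) $\neg\exists y\,\exists z\,\bigl(T(\ell,y,z)\lor T(y,\ell,z)\bigr)$, for every literal $\ell$;
- (c) $T(s,p,o)$, for every $(s,p,o)\in G$;
- (d) $\neg\psi$.

Every structure $(\mathcal N,G_n)$ satisfies (a) and (b), and it satisfies (d) by Lemma 3. Any finitely many sentences (c) hold in it once $n$ is large. By compactness, $\Sigma$ has a countable model, which is infinite by (a).

The finitely many constants in $\mathrm{const}(P)$ denote distinct elements of this model. After renaming its elements, we may therefore assume that its universe is $A=\mathcal U\cup\mathrm{const}(P)$ and that each of these constants denotes itself. Let $H\subseteq A^3$ be the relation denoted by $T$, and let $\rho(a)$ be the element denoted by the term $a$. Then:

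- The only elements of $A$ that are not URIs are the literals of $P$. By (b), they occur in $H$ only in third position. So $H$ is a graph without blank nodes.
- By (c), $\rho[G]\subseteq H$. In particular, $\rho[G]$ is a graph.
- By (a), $\rho$ is injective. So Fact 1(2) gives $\rho\circ\mu\in[\![P]\!]_{\rho[G]}$.
- By (d) and Lemma 3, $\rho\circ\mu\notin[\![P]\!]_H$.

Give each triple of $H$ its own document, and each document its own URI. Since $H$ is countable and has no blank nodes, this defines a Web $W_2$. The documents for the triples of $\rho[G]$ induce a subweb $W_1$. Now $\rho\circ\mu\in\mathcal Q^P(W_1)\setminus\mathcal Q^P(W_2)$, which contradicts the monotonicity of $\mathcal Q^P$. ∎
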